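# Aggressive Pruning, One Point at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yianilos showed, by an idealized analysis, that nearest neighbor search with aggressive pruning among $n$ uniform points of $[-1,1]^d$ computes about $n^\gamma$ distances, where $\gamma<1$ does not depend on $d$. It finds a nearest neighbor lying within distance $2R\sqrt d$ with probability at least about $p^{\log_2 n}$, where $p>1/2$ is a parameter of the search.

We give a short proof that follows individual data points instead of the branching of the search. Under the original idealizations it takes one paragraph. Because each event involves at most three vectors, one elementary coupling then removes the assumptions of normality, independence and balance.

For $d\ge C\log n$, and queries that are uniform or planted near a data point, we obtain both estimates up to constant factors and a factor $n^{O(\varepsilon)}$, where $\varepsilon^2=\log(nd)/d$. For a query drawn uniformly from the ball of radius $2R\sqrt d$ about a data point, both hold as inequalities with no error factor, once $n$ and $d/\log n$ exceed a constant depending on $R$ and $p$.

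*Key words and phrases.* Nearest neighbor search, aggressive pruning, random projection.

## 1. Introduction

Exact search in a kd-tree degenerates in high dimension. On uniform data it visits every leaf with high probability once $d$ is a large enough multiple of $\log n$ [BD26]. Yianilos [Yia02] proposed *aggressive pruning* as a remedy when only neighbors within distance $2R\sqrt d$ matter. The tree cuts along random directions, and the search abandons a branch when the query lies a constant distance on the wrong side of the cut.

Let $\Phi$ be the standard normal distribution function, take logarithms to base 2, and for $0<R<1$ and $1/2<p<1$ put
$$z=\Phi^{-1}(p),\qquad \ell=2Rz,\qquad \theta=\Phi(\sqrt3\,\ell),\qquad \gamma=\log(2\theta).$$
The condition $p>1/2$ makes the cutoff $\ell$ positive, as the algorithm requires. The main result of [Yia02], its Proposition 3.3, states that for $d=\Omega(\log n)$ the search visits $\approx n^\gamma$ leaves and succeeds with probability at least $\approx p^{\log n}$.

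The original argument computes projection variances, appeals to the central limit theorem, finds the branching factor of a node, and multiplies over levels. It assumes that the projections are exactly normal, that the levels are independent, that the corners of the cube can be ignored, and that the tree is perfectly balanced. These assumptions need justification because the relevant probabilities are negative powers of $n$, while $d$ may be only logarithmic in $n$. We know of no earlier proof for this algorithm that removes them.

Our proof asks when one given point is examined. The answer is one inequality per level, and it yields both the cost and the success probability. Section 3 opens with this argument under the original assumptions. The rest of that section proves the result for the actual algorithm, using only the inequalities of Hoeffding and Bernstein. We never need a central limit theorem or the distribution of the data inside a node. Theorem 3.3 makes "$\approx$" quantitative, and Corollary 3.4 removes it for random planted queries when $n$ and $d/\log n$ are large.

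Several ingredients are borrowed. Counting surviving points by linearity of expectation is the standard analysis of locality-sensitive hashing [IM98]. Charging separately for cells and for points also appears in [ALRW17]. Hashing by the signs of random projections is due to Charikar [Cha02]. Probing extra cells according to the query's projections is the idea of [LJW+07], analyzed for random hyperplanes in [WCN18]. Related trees with overlapping splits are studied in [MM01, DS13].

The representation of a random orthonormal frame by a Gaussian matrix is classical [Eat89], and couplings of the two are studied in [Jia06]. The result closest to our Proposition 3.2 is Laarhoven's [Laa17, Proposition 2]. He shows by a density comparison that $o(d/\log d)$ orthogonal hyperplanes have the same exponential collision rate as independent ones.

Section 2 recalls the algorithms and Section 3 contains the proofs. Section 4 compares our formulas with the published experiments, and Section 5 notes what is left open.

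## 2. Algorithms

Both procedures are those of [Yia02].

**2.1. Construction.** The data $x_1,\dots,x_n$ are independent and uniform in $[-1,1]^d$. Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis, independent of the data and the query. The *sign* of $x$ at level $i$ is $\operatorname{sgn}\langle x,u_i\rangle$.

The root holds all the data. A node holding one point is a leaf. A node at depth $i-1$ holding several points divides them by their signs at level $i$. To make the definition complete, points still together at depth $d$ count as separate leaves, all visited if their node is reached.

**2.2. Search.** Given a query $q$, say that a sign $s\in\{-1,+1\}$ *passes* level $i$ if
$$s\,\langle q,u_i\rangle>-\ell. \tag{1}$$
A point passes level $i$ if its sign does. The search enters each child whose sign passes, and at a leaf it *examines* the stored point by computing its distance to $q$. Thus a point is examined exactly when it passes every level above its leaf. Let $N$ be the number of points examined.

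The search may also shrink its cutoff to $zt/\sqrt d$, where $t$ is the least distance found so far, whenever this is smaller than $\ell$. Our results hold with or without shrinking, except where we say that the cutoff is fixed.

## 3. Analysis

First grant the idealizations of [Yia02]. Every leaf has depth $\log n$. Given the tree, the projections of $q$ are independent $N(0,1/3)$ variables. For a neighbor $x$ in range, those of $q-x$ are independent centered normals of variance at most $4R^2$. By symmetry the sign in (1) is then irrelevant, so a point passes each level with probability $\theta$, and
$$\mathbb E N=n\,\theta^{\log n}=n^\gamma .$$
The neighbor's sign satisfies $s\langle q,u_i\rangle\ge s\langle q-x,u_i\rangle$, and the right side exceeds $-\ell$ with probability at least $\Phi(\ell/2R)=p$. So the neighbor is examined with probability at least $p^{\log n}$. This is the whole idealized result.

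We now drop the idealizations. Assume $n\ge2$ and $d\ge C\log n$, where $C$ is a large absolute constant, and put
$$\varepsilon=\sqrt{\log(nd)/d},\qquad \eta=(nd)^{-3}.$$
The constants in $O(\cdot)$ are absolute, and $\varepsilon$ is as small as we need when $C$ is large. We treat both kinds of query that occur in [Yia02].

* A *uniform* query is a further independent uniform point of the cube.
* A *planted* query is $q=x_1+w$, where $w$ is independent of the data and $0<|w|\le2R\sqrt d$. The distribution of $w$ is otherwise arbitrary.

Put $v_j=\sqrt{3/d}\;x_j$. Put $v_0=\sqrt{3/d}\;q$ for a uniform query and $v_0=w/|w|$ for a planted one. All we need from the cube is that these vectors are nearly orthonormal.

**Proposition 3.1.** *With probability at least $1-1/(nd)$, we have $\langle v_i,v_j\rangle=\delta_{ij}+O(\varepsilon)$ for all $0\le i,j\le n$.*

*Proof.* By Hoeffding's inequality [Hoe63], a sum of independent terms with ranges of lengths $c_1,\dots,c_d$ differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_m^2)$. Condition on $w$ in the planted case. Each $\langle v_i,v_j\rangle$ is then such a sum, with mean $\delta_{ij}$ and $\sum c_m^2=O(1/d)$. Some $t=O(\varepsilon)$ makes the bound at most $\eta$, and there are at most $(n+1)^2$ pairs. ∎

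Call such an input *typical*, and fix one. Only the basis is now random. Let $r$ be the distance from $q$ to its nearest neighbor. For a uniform query, $r^2=(2/3+O(\varepsilon))d\ge d/3$. For a planted query, $|q-x_j|^2=|w|^2+(2/3+O(\varepsilon))d$ for $j\ge2$, so the nearest neighbor is $x_1$ and $r=|w|$.

The next proposition lets us compute with independent normals whenever only three vectors are involved.

**Proposition 3.2.** *Let $V$ be a $d\times3$ matrix whose columns are three of the $v_j$, and let $h_i=\sqrt d\,V^{\mathsf T}u_i$. Let $A_1,\dots,A_k\subset\mathbb R^3$, with $k\le d$, have standard normal measures $a_1,\dots,a_k$. Suppose the boundary of each $A_i$ lies in a union of four planes. Then, for an absolute constant $K$,*
$$\prod_{i\le k}(a_i-K\varepsilon)_+-\eta\;\le\;\Pr(h_i\in A_i\text{ for all }i\le k)\;\le\;\prod_{i\le k}(a_i+K\varepsilon)+\eta .$$

*Proof.* Let $U$ have rows $u_i$, and let $G$ be a $d\times3$ matrix with independent standard normal rows $g_i$. Both $UV(V^{\mathsf T}V)^{-1/2}$ and $G(G^{\mathsf T}G)^{-1/2}$ have orthonormal columns and a rotation-invariant law, so they have the same law. We may therefore take
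$$\sqrt d\,UV=G\,(G^{\mathsf T}G/d)^{-1/2}\,(V^{\mathsf T}V)^{1/2}.$$
By Bernstein's inequality [Ver18, §2.8], each entry of $G^{\mathsf T}G/d-I$ exceeds $t\le1$ in absolute value with probability at most $2e^{-c_0dt^2}$, for an absolute $c_0>0$. So outside an event of probability $\eta$, both $3\times3$ factors are $I+O(\varepsilon)$. Then $|h_i-g_i|\le\delta|g_i|$ for all $i$, with a fixed $\delta=O(\varepsilon)$ that we may assume is at most $1/8$.

Call $g_i$ *borderline* if it lies within $\delta|g_i|$ of one of the four planes of $A_i$. This has probability $O(\varepsilon)$. To see this, write $g_i=(t,g')$ in orthonormal coordinates in which the plane is $t=c$. If $|t-c|\le\delta|g_i|$, then $|t-c|\le2\delta(|g'|+|c|)$. Hence $|t-c|\le4\delta|g'|$ or $|t-c|\le4\delta|c|$. The first event has probability $O(\delta)$, since $t$ has bounded density and is independent of $g'$. The second has probability at most $8\delta|c|e^{-c^2/8}=O(\delta)$.

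Outside the exceptional event, $h_i\in A_i$ follows from "$g_i\in A_i$ and $g_i$ is not borderline". It also implies "$g_i\in A_i$ or $g_i$ is borderline". Each of these two families of events is independent over $i$, which gives the two bounds. ∎

In applying Proposition 3.2, we compute $a_i$ by replacing the numbers $\sqrt d\langle v_j,u_i\rangle$ with independent standard normals $Z_j$. The sign of $x_j$ becomes $\operatorname{sgn}Z_j$, and $\langle q,u_i\rangle$ becomes
$$Q=\frac{Z_0}{\sqrt3}\quad\text{(uniform)},\qquad Q=\frac{Z_1}{\sqrt3}+\frac{r}{\sqrt d}\,Z_0\quad\text{(planted)}.$$
In both cases $Q$ has variance $\sigma^2\ge1/3$. Every event below involves at most three of the $Z_j$. Its boundary lies in at most two planes $Z_j=0$ and two planes on which $Q$ is constant.

**Theorem 3.3.** *Let $n\ge2$, $d\ge C\log n$, $0<R<1$ and $1/2<p<1$, and let the query be uniform or planted. For every typical input, the following hold over the choice of basis.*

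*i) $\mathbb EN\le5\,n^{\gamma+O(\varepsilon)}$. For a uniform query and a fixed cutoff, also $\mathbb EN\ge\frac1{16}\,n^{\gamma-O(\varepsilon)}$.*

*ii) If the nearest neighbor lies within distance $2R\sqrt d$, it is found with probability at least $n^{-O(\varepsilon)}\,p^{\log n+4}$.*

*Proof.* **The upper bound.** Shrinking only reduces $N$, so fix the cutoff, and let $k=\lceil\log n\rceil$. An examined point either passes the first $k$ levels or has its leaf at depth less than $k$. In the second case, extend the leaf's string of signs to length $k$ using the query's own signs, which always pass. Distinct leaves give distinct strings.

So $N$ is at most the number of points, plus the number of strings in $\{\pm1\}^k$, that pass the first $k$ levels. There are $n+2^k<3n$ candidates. For each of them except a planted $x_1$, the sign $s$ in the normal computation is independent of $Q$. Hence $\Pr(sQ>-\ell)=\Phi(\ell/\sigma)\le\theta$. By Proposition 3.2, and since $\theta\ge1/2$,
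$$\mathbb EN\le1+3n\big((\theta+K\varepsilon)^k+\eta\big)\le2+3n^\gamma(1+2K\varepsilon)^k\le5\,n^{\gamma+O(\varepsilon)}.$$

**Both lower bounds.** Run the search with a fixed cutoff $\lambda>0$. Let $j$ be arbitrary for a uniform query, and let $j=1$ for a planted one. Put $\psi=\Pr(\operatorname{sgn}(Z_j)\,Q>-\lambda)$, so that
$$\psi=\Phi(\sqrt3\,\lambda)\quad\text{(uniform)},\qquad \psi=\mathbb E\,\Phi\!\Big(\frac{\sqrt d}{r}\Big(\lambda+\frac{|Z_1|}{\sqrt3}\Big)\Big)\quad\text{(planted)}. \tag{2}$$
In particular $\psi\ge1/2$. We claim that
$$\Pr(x_j\text{ is examined})\ge n^{-O(\varepsilon)}\,\psi^{\log n+4}. \tag{3}$$

Put $a=\psi-K\varepsilon$ and $b=\psi/2+K\varepsilon\le2/3$, and now let $k$ be the least integer with $3nb^k\le a^k$. Since $a/b=2-O(\varepsilon)$, we have $k+1\le(1+O(\varepsilon))\log n+4\le d$. By Proposition 3.2, $x_j$ passes the first $k$ levels with probability at least $a^k-\eta$.

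Suppose it passes them and yet is not examined. Then it first fails at some level $m+1$, with $k\le m<d$, and some other data point $y$ shares its first $m$ signs. In the normal computation the sign of $y$ is a fair coin independent of $(Z_j,Q)$. So "$x_j$ passes and $y$ has the same sign" has measure $\psi/2$, while "$x_j$ fails" has measure $1-\psi$. For given $m$ and $y$, Proposition 3.2 bounds the probability by $b^m(1-a)+\eta$. Summing over $m$ and $y$,
$$\Pr(x_j\text{ is examined})\ge a^k-3nb^k(1-a)-nd\eta\ge a^{k+1}-(nd)^{-2}.$$
Here $a^{k+1}\ge n^{-O(\varepsilon)}\psi^{\log n+4}\ge n^{-2}/16$. The subtraction therefore costs a factor no smaller than $1-16/d^2\ge n^{-O(\varepsilon)}$. This proves (3).

For the lower bound in i), take $\lambda=\ell$, so that $\psi=\theta$, and sum (3) over $j$.

For ii), take $\lambda=zr/\sqrt d$. No point is closer than $r$, and $r\le2R\sqrt d$, so the actual cutoff never falls below $\lambda$. The actual search therefore examines every point that the search with cutoff $\lambda$ examines. By (2), $\psi\ge\Phi(z)=p$, using $r^2\ge d/3$ in the uniform case. Now apply (3) to the nearest neighbor. ∎

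Since $N\le n$, atypical inputs add at most $1/d$ to the overall mean cost. The error $O(\varepsilon)$ in the exponents tends to zero whenever $d/\log n\to\infty$. For fixed $n$, the whole factor $n^{O(\varepsilon)}$ tends to 1 as $d\to\infty$.

The search also computes one projection of the query per level. By Proposition 3.2, two given points share their first $m$ signs with probability at most $(2/3)^m+\eta$. A union bound over pairs shows that the expected number of levels is $O(\log n)$.

For small $R$, a uniform query typically has no neighbor in range, so the case of interest is a random query near a data point. In that case the proof has enough slack to absorb every error term.

**Corollary 3.4.** *Fix $0<R<1$ and $1/2<p<1$. Let the query be planted, with $w$ uniform in the ball of radius $2R\sqrt d$, or with $R\sqrt d\le|w|\le2R\sqrt d$. There is a constant $C'=C'(R,p)$ such that for $n\ge C'$ and $d\ge C'\log n$, averaging over data, query and basis,*
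$$\mathbb EN\le n^\gamma\qquad\text{and}\qquad\Pr(\text{the nearest neighbor is found})\ge p^{\log n}.$$

*Proof.* Except with probability $1/(nd)+2^{-d}\le1/n$, the input is typical and $|w|\ge R\sqrt d$. Then $\sigma^2\ge1/3+R^2$, and the proof above applies with $\theta$ and $p$ replaced in the bounds by
$$\theta'=\Phi\Big(\frac{\ell}{\sqrt{1/3+R^2}}\Big)<\theta,\qquad p'=\mathbb E\,\Phi\Big(z+\frac{|Z_1|}{2\sqrt3\,R}\Big)>p .$$
So the mean cost is at most $1+5n^{\log(2\theta')+O(\varepsilon)}$, and the success probability is at least $(1-1/n)\,n^{-O(\varepsilon)}(p')^{\log n+4}$. Both gaps in the exponents are positive and depend only on $R$ and $p$. Take $C'$ large. ∎

## 4. Experiments

We ran no new experiments, but those of [Yia02] give an informal check on the normal computations. They use planted queries with $|w|$ just below $2R\sqrt d$. For $n=10^5$, $R=0.2$ and $p=0.99$, the idealized analysis predicts about $40{,}000$ distance computations and success probability $0.85$. The measured success rate is about $0.97$, and measured costs are reported to be generally about half of those predicted.

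For these queries $\sigma^2\approx1/3+4R^2$, which gives $n\,\Phi(\ell/\sigma)^{\log n}\approx20{,}000$. Also $p'\approx0.9982$, which gives $(p')^{\log n}\approx0.97$. The slack used in Corollary 3.4 is thus of the size seen in practice.

## 5. Concluding Remarks

The cube enters only through Proposition 3.1. Theorem 3.3 therefore holds for any data and query, random or not, whose vectors $v_j$ are nearly orthonormal in that sense.

We have not evaluated the absolute constants, and we do not claim that the error $O(\varepsilon)$ is sharp. Some correction to a two-sided estimate should be expected when $d/\log n$ stays bounded, since orthogonal and independent hyperplanes then have different collision rates [Laa17, Proposition 3]. We leave open the exact exponent in that range, and the analysis of the variant that cuts at medians instead of at zero.
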